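# A Short Proof that the $R_1$ Distance Keeps Global Information on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On large random geometric graphs, resistance distance is determined by the edges at its two end nodes. Nguyen and Mamitsuka (2016) showed that the opposite holds when the electrical flow is measured by its 1-energy: the global part dominates the local part. Their result consists of six statements, for two graph models and three edge weightings. We derive all six from one deterministic inequality, which rests on the fact that the edge vectors of a unit flow, weighted by their currents, add up to the vector from source to sink. No family of cuts or paths is constructed. The only probability estimate is an elementary bound on the longest edge of a nearest neighbor graph.

## 1 Introduction

Resistance distance is widely used to compare the nodes of a graph because it takes all paths between them into account. On large random geometric graphs, however, it is asymptotically a function of the two node degrees alone (von Luxburg et al., 2014). This is known as the *global information loss problem*.

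Alamgir and von Luxburg (2011) showed that $p$ resistance distance avoids the problem for small $p$, at the cost of one optimization problem per pair of nodes. Nguyen and Mamitsuka (2016) kept the electrical flow, which is cheap to compute, and changed only the energy function. Their main result (their Theorems 3.3 and 3.4) is that the global part of the 1-energy dominates the local part on $\epsilon$-neighborhood and $k$-nearest neighbor graphs. Their argument accumulates energy over many disjoint cuts and treats the weightings case by case. It is the only earlier proof that we know of.

In this note, we replace the cuts by a single vector identity. The result is an inequality valid for *every* connected graph on distinct points of $\mathbb R^d$ and *every* choice of positive weights. The six statements follow by inserting an upper bound on the edge lengths.

The ingredients are classical. The identity is summation by parts, which also gives the easy half of the duality between flows and potentials (see Kalman and Krauthgamer, 2021). Closely related facts are that the least 1-energy of a unit flow is the shortest path distance (Alamgir and von Luxburg, 2011), and that the $\ell_1$ norm of an electrical flow is an average path length (see Schild et al., 2017). Bounding the local part by the unit current at each end node follows Nguyen and Mamitsuka, and binomial bounds on neighbor radii are standard (Maier et al., 2011). Our contribution is the reduction of the whole result to one inequality.

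Section 2 fixes the setting. Section 3 states and proves the theorems and compares the two arguments. Section 4 concludes.

## 2 Problem Setting and Terminology

### 2.1 Random Geometric Graphs

**Sample.** The nodes are the first $n$ terms of an i.i.d. sequence $x_1,x_2,\dots$ with density $p$ on a valid region $\mathcal X\subset\mathbb R^d$ (von Luxburg et al., 2014). Almost surely they are distinct, which we assume throughout. Write $B(x,\rho)$ for the closed ball of radius $\rho$ about $x$. We use only two parts of the definition of a valid region. There are $p_{\min},\rho_0>0$ and $\alpha\in(0,1]$ such that:

- $p\ge p_{\min}$ on $\mathcal X$;
- $\operatorname{vol}(B(z,\rho)\cap\mathcal X)\ge\alpha\operatorname{vol}B(z,\rho)$ for all $z\in\partial\mathcal X$ and $\rho<\rho_0$.

**Edges.** The $\epsilon$-neighborhood graph joins nodes at distance at most $\epsilon$. The $k$-nearest neighbor graph joins two nodes if either is among the $k$ nearest neighbors of the other. Everything below also applies to its mutual version. As in the original theorems, assertions about energies are made whenever the graph is connected.

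**Weights.** An edge $e=\{i,j\}$ has length $\ell_e=\|x_i-x_j\|$. As in the original proof, its weight is its resistance $r_e$. The three weightings are:

- *unweighted:* $r_e=1$;
- *Euclidean:* $r_e=\ell_e$;
- *Gaussian:* $r_e=\exp(\ell_e^2/\delta^2)$.

The parameters $\epsilon$, $k$ and $\delta$ depend on $n$.

### 2.2 Local and Global Energy

**Flow.** Fix $s\ne t$ and let $I_2$ be the unit electrical flow from $x_s$ to $x_t$. Direct each edge along its current (arbitrarily if the current is zero), and let $y_e\ge0$ be the size of that current. The flow is defined by two laws.

- *Kirchhoff's law:* outflow minus inflow is $1$ at $s$, is $-1$ at $t$, and is $0$ elsewhere.
- *Ohm's law:* there is a potential $V$ with $r_ey_e=V_i-V_j$ on every edge $e=(i\to j)$.

**Energy.** The $R_1$ distance is $E_1(I_2)=\sum_e r_ey_e$. Its local part $E_1^{local}>0$ is the sum over the edges incident to $s$ or $t$. Its global part $E_1^{global}$ is the sum over all other edges. We study the ratio

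$$Q_{st}=E_1^{global}/E_1^{local}.$$

## 3 Dominance of the Global Energy

### 3.1 The Theorems

Intuitively, the flow has to carry one unit over the distance $\|x_s-x_t\|$, while the local edges carry it only one step at each end. If all edges are short, the global edges must do nearly all the work. The next two theorems are Theorems 3.3 and 3.4 of Nguyen and Mamitsuka (2016).

**Theorem 3.1.** *Consider connected $\epsilon$-neighborhood graphs with $n\to\infty$ and $\epsilon\to0$. Almost surely, $Q_{st}\to\infty$ for every pair $s\ne t$, in each of the following cases:*

1. *unweighted graphs;*
2. *Euclidean weights;*
3. *Gaussian weights with $\delta\ge\epsilon/\sqrt{\ln(1/\epsilon)}$ for all large $n$.*

**Theorem 3.2.** *Consider connected $k$-nearest neighbor graphs with $n\to\infty$, $k>\ln n$ and $k/n\to0$. Almost surely, $Q_{st}\to\infty$ for every pair $s\neq t$, in each of the cases below. Moreover, there are a constant $c>0$ and a deterministic sequence $M_n\to\infty$ such that, for all large $n$, the bound*

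$$Q_{st}\ge M_n\|x_s-x_t\|-1\quad\text{for all } s\ne t$$

*fails with probability at most:*

1. *$n\exp(-c\sqrt{nk})$ for unweighted graphs;*
2. *$n\exp(-c\sqrt{nk})$ for Euclidean weights;*
3. *$n\exp(-ck(\ln(n/k))^{d/2})$ for Gaussian weights with $\delta\ge b(k/n)^{1/d}$, where $b>0$ is any constant.*

The original writes the two bandwidth conditions as $O(\delta)>O(\epsilon/\sqrt{-\ln\epsilon})$ and $O(\delta)=(k/n)^{1/d}$. The first implies our condition, whether it is read as a strictly larger order of magnitude or as a plain inequality. Of the second we need only the lower bound.

### 3.2 One Inequality for All Weights

**Lemma 3.3.** *For any connected graph on finitely many distinct points of $\mathbb R^d$, any positive resistances and any $s\ne t$,*

$$1+Q_{st}\ \ge\ \frac{\|x_s-x_t\|}{2\Lambda},\qquad\text{where}\quad \Lambda=\Big(\max_e r_e\Big)\Big(\max_e\frac{\ell_e}{r_e}\Big).$$

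*Proof.* By Kirchhoff's law,

$$\sum_{e=(i\to j)}y_e\,(x_j-x_i)=x_t-x_s, \tag{1}$$

since the coefficient of each node on the left is its inflow minus its outflow. Taking norms gives

$$\|x_s-x_t\|\le\sum_e y_e\ell_e\le E_1(I_2)\,\max_e\frac{\ell_e}{r_e}. \tag{2}$$

Let $S=\{i:V_i\ge V_s\}$. By Ohm's law, no current enters $S$, and all current leaving $s$ leaves $S$. The net outflow of $S$ is at most $1$, so the outflow of $s$ is at most $1$. By Kirchhoff's law, $s$ therefore has outflow $1$ and no inflow. Symmetrically, $t$ has inflow $1$ and no outflow. Hence

$$E_1^{local}\le2\max_e r_e. \tag{3}$$

As $1+Q_{st}=E_1(I_2)/E_1^{local}$, the lemma follows from (2) and (3). $\square$

It remains to show that $\Lambda\to0$. If all edges have length at most $\rho$, then

$$\Lambda\le\begin{cases}\rho&\text{for unweighted graphs and Euclidean weights},\\[2pt] \min(\rho,\delta)\exp(\rho^2/\delta^2)&\text{for Gaussian weights}.\end{cases} \tag{4}$$

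The first line is immediate. For the second, $r_e=\exp(\ell_e^2/\delta^2)\ge\max(1,\ell_e/\delta)$, so $\ell_e/r_e\le\min(\rho,\delta)$.

*Proof of Theorem 3.1.* Take $\rho=\epsilon$ in (4). In cases 1 and 2, $\Lambda\le\epsilon\to0$. In case 3, put $u=\epsilon/\delta\le\sqrt{\ln(1/\epsilon)}$. The function $\exp(u^2)/\max(1,u)$ is increasing for $u\ge0$, so

$$\Lambda\le\epsilon\,\frac{\exp(u^2)}{\max(1,u)}\le\frac1{\sqrt{\ln(1/\epsilon)}}\to0.$$

Since $\|x_s-x_t\|$ is positive and does not depend on $n$, Lemma 3.3 gives $Q_{st}\to\infty$. $\square$

### 3.3 Nearest Neighbor Graphs

For these graphs the bound on edge lengths has to be proved.

**Lemma 3.4.** *There is a constant $a>0$, depending only on $\mathcal X$ and $p$, with the following property. If $\rho\to0$ and $n\rho^d/k\to\infty$, then for all large $n$ the $k$-nearest neighbor graph has an edge longer than $\rho$ with probability at most $n\exp(-an\rho^d/4)$.*

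*Proof.* Let $x\in\mathcal X$ and $\rho<\rho_0$. The ball $B(x,\rho/2)$ either lies in $\mathcal X$ or contains a point $z\in\partial\mathcal X$, in which case $B(z,\rho/2)\subset B(x,\rho)$. Either way, $B(x,\rho)$ has probability at least $a\rho^d$, where $a=\alpha\,p_{\min}\operatorname{vol}B(0,1/2)$.

Let $N_i$ count the other nodes in $B(x_i,\rho)$. An edge longer than $\rho$ forces $N_i<k$ for one of its ends $i$. Given $x_i$, the count $N_i$ is binomial with $n-1$ trials and success probability $q\ge a\rho^d$. Markov's inequality for $2^{-N_i}$ gives

$$\Pr(N_i<k\mid x_i)\le2^k(1-q/2)^{n-1}\le\exp\big(k-a(n-1)\rho^d/2\big).$$

Since $k=o(n\rho^d)$, this is at most $\exp(-an\rho^d/4)$ for large $n$. Now sum over $i$. $\square$

*Proof of Theorem 3.2.* Put $\tau=(k/n)^{1/d}\to0$ and choose $\rho$ as in the table. The last column is the bound given by (4) when no edge is longer than $\rho$. In case 3 it uses $\exp(\rho^2/\delta^2)\le\tau^{-1/2}$.

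| Case | $\rho$ | $n\rho^d$ | Bound $\lambda_n$ on $\Lambda$ |
|---|---|---|---|
| 1, 2 | $\sqrt\tau$ | $\sqrt{nk}$ | $\sqrt\tau$ |
| 3 | $b\tau\sqrt{\tfrac12\ln(1/\tau)}$ | $b^d(2d)^{-d/2}\,k(\ln(n/k))^{d/2}$ | $b\sqrt{\tfrac12\tau\ln(1/\tau)}$ |

In both rows $\rho\to0$, $n\rho^d/k\to\infty$ and $\lambda_n\to0$. Lemmas 3.3 and 3.4 give the claimed bound and probabilities, with $M_n=1/(2\lambda_n)$.

As $k>\ln n$, we have $n\rho^d/\ln n\to\infty$, so the failure probability is eventually below $n^{-2}$. By the Borel–Cantelli lemma, almost surely the bound holds for all large $n$. Hence $Q_{st}\to\infty$ for every pair. $\square$

### 3.4 Comparison with the Cut Argument

We compare with the argument as outlined in Section 3.2 of Nguyen and Mamitsuka (2016). To turn the unit current across a cut into a lower bound on energy, one has to construct many cuts, keep them disjoint, count them, and bound their weights from below. The last step depends on the weighting. With Euclidean weights, for instance, an edge crossing a cut can have arbitrarily small weight.

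Identity (1) replaces all four steps. Each edge is charged its own length, so short edges need no separate treatment. The graph model and the weighting enter only through the number $\Lambda$. Lemma 3.3 is also sharp: it is an equality for the two ends of a straight, equally spaced path with at least two edges.

### 3.5 Pairs that Vary with $n$

In the theorems the pair is fixed as $n$ grows. The proof gives more: the divergence is uniform over any family of pairs on which $\|x_s-x_t\|/\Lambda\to\infty$ uniformly. The following example, which is not needed for the proofs, shows that uniformity over *all* pairs would be false.

Take the unweighted $\epsilon$-neighborhood graph of a uniform sample from $[0,1]$ with $\epsilon=n^{-1/2}$, and put $\eta=n^{-7/4}$. With probability tending to $1$, each of $\lceil2/\epsilon\rceil$ equal subintervals contains a node, so the graph is connected. By the birthday bound, with probability tending to $1$ some two nodes are within $\eta$ of each other.

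The expected number of triples of distinct indices $(s,t,i)$ with $|x_s-x_t|\le\eta$ and $\big||x_i-x_s|-\epsilon\big|\le\eta$ is at most $8n^3\eta^2\to0$. So, with probability tending to $1$, some pair $s,t$ has exactly the same neighbors among the other nodes. By symmetry, its potential can be taken to vanish outside $\{s,t\}$, and then $Q_{st}=0$.

## 4 Conclusion

The dominance of the global energy in the $R_1$ distance follows from two facts. A unit flow has total displacement $x_t-x_s$, and an electrical flow puts at most two units of current on the local edges. Together with an upper bound on edge lengths, they give all six statements of Nguyen and Mamitsuka, with the stated probabilities and with explicit rates. For $\epsilon$-neighborhood graphs the argument is deterministic and uses only that the sample points are distinct.
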